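\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\scale}{scale}

\title{How Many Langevin Chains Does It Take to Cancel the Noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a quadratic target, $K$ chains of the unadjusted Langevin algorithm (ULA)
can share noise so that each keeps its path law while their average has no
variance. We show that this cancellation does not require a quadratic target.
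If the potential is smooth and strongly convex with condition number $\kappa$,
any $K\ge1+\kappa$ chains can be coupled so that each has exactly the ULA path
law and the ensemble mean is deterministic at every step. The threshold is
sharp and does not depend on the dimension or the length of the run. For one
estimate with log-concave time weights, we find the exact worst-case scale of
the fluctuation at every $K$ and every finite horizon. The last step needs only
$1+\sqrt\kappa$ chains. Dependence across time is essential: if every draw is
fresh given the ensemble's past, the number of chains required can grow
exponentially with the horizon. Without convexity, smoothness and a bound on
the relaxation time give couplings whose variance is exponentially small in
$K$, again uniformly in dimension and horizon. The results determine what
noise sharing can achieve. They do not give a cheaper sampler.
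\end{abstract}

\section{Introduction}

Suppose we run eight Langevin chains and average them to estimate a posterior
mean. The algorithm fixes the law of each chain, and with it the bias of the
estimate. The dependence between the chains is ours to choose. How much of the
variance can that choice remove?

Farell~\cite{farell} gives the answer for a quadratic target: all of it. If
the Gaussian draws are centered across chains and rescaled, each chain keeps
its law and the ensemble mean from a fixed start is deterministic. For a
nonquadratic target the same paper bounds the variance that remains. Some
residual looks unavoidable, because the chains evaluate a nonlinear gradient
at random positions and the average of those gradients is random.

To see what exact cancellation would require, average one ULA step over $K$
chains. Write $U$ for the potential, $\eta$ for the step size, and
$X_t^{(i)},\xi_t^{(i)}$ for the state and draw of chain $i$. The ensemble mean
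is deterministic precisely when, at every step,
\begin{equation}\label{eq:compensate}
 \frac1K\sum_{i=1}^K\xi_t^{(i)}
 =\sqrt{\frac\eta2}\;\frac1K\sum_{i=1}^K
 \Bigl(\nabla U(X_t^{(i)})-\E\nabla U(X_t^{(i)})\Bigr).
\end{equation}
So the draws should not sum to zero. Their sum should be a function of the
ensemble's past that offsets the fluctuation of the gradients. Yet each chain,
viewed alone, must still receive independent standard Gaussian vectors.

We prove that the two demands are compatible for every smooth, strongly convex
potential with condition number $\kappa$, over every horizon, if and only if
\[
 K\ge1+\kappa .
\]
At $\kappa=1$ this is the antithetic pair. Three chains suffice up to
$\kappa=2$ and eight up to $\kappa=7$, in any dimension and with no symmetry
in the target.

\paragraph{Contributions.}
Theorem~\ref{thm:path} establishes the threshold. One coupling removes the
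variance of all linear ensemble-mean estimates at once. Below the threshold
the theorem bounds their joint covariance by a single scalar times its
quadratic counterpart. The cancellation extends to stationary chains and to
the Langevin diffusion. It can also be combined with a $K^{-2}$ variance bound
for nonlinear observables.

A single estimate may need fewer chains. Theorem~\ref{thm:minimax} gives its
exact minimax fluctuation scale in terms of two standard deviations, computed
on the flattest and steepest quadratics in the class.
Proposition~\ref{prop:fresh} shows that couplings drawn one step at a time
cannot attain these results, even if they adapt to the states.
Theorem~\ref{thm:nonconvex} drops convexity and replaces the Monte Carlo
factor $1/K$ by $e^{-K/K_0}$.

\section{Background}\label{sec:background}

\subsection{Parallel ULA and linear estimates}
All chains start from a common deterministic point of $\R^d$ and follow
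\begin{equation}\label{eq:ula}
 X_{t+1}^{(i)}=X_t^{(i)}-\eta\nabla U(X_t^{(i)})+\sqrt{2\eta}\,\xi_t^{(i)},
 \qquad 0\le t<T .
\end{equation}
A bar denotes an average over chains, and $|\cdot|$ is the Euclidean norm,
also for sequences of vectors. Let $\mathcal U(m,L)$ be the class of
$m$-strongly convex potentials with $L$-Lipschitz gradient. When $m>0$, put
$\kappa=L/m$. We assume nothing about third derivatives.

Following~\cite{farell}, a \emph{panel} is a finite vector $\widehat\theta$ of
linear functions of $(\bar X_1,\ldots,\bar X_T)$. Coefficient means, running
averages and linear predictions are examples. Let $M_\xi(H)$ be the covariance
of the same panel computed from one chain on a quadratic with Hessian $H$. On
that quadratic, $K$ independent chains give covariance $M_\xi(H)/K$.

We write $Y\cx Y'$ if $\E f(Y)\le\E f(Y')$ for all convex $f$. The
\emph{Gaussian scale} of a random vector is
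\[
 \scale(Y)=\inf\{s\ge0:\ Y-\E Y\cx N(0,s^2I)\}.
\]
It controls tails as well as variance. In particular
$\Cov(Y)\preceq\scale(Y)^2I$, and the scale vanishes exactly when $Y$ is
deterministic.

\subsection{Two classes of couplings}
The \emph{noise history} of chain $i$ is
$\xi^{(i)}=(\xi_0^{(i)},\ldots,\xi_{T-1}^{(i)})\in\R^{dT}$. A \emph{coupling}
is a joint law under which each history is $N(0,I_{dT})$. Since a path
determines its noise, this is the same as requiring that every chain have the
ULA path law. The histories need not be jointly Gaussian.

A coupling is \emph{fresh} if each $\xi_t^{(i)}$ is standard Gaussian given
the past of all $K$ chains. Centering is fresh, as is any Markovian coupling
of the ULA kernels. Freshness is sufficient for preserving path laws, but it
is not necessary. Table~\ref{tab:counts} shows what it costs.

\begin{table}[ht]
\centering\small
\caption{Chains needed for zero variance on every target in $\mathcal U(m,L)$,
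for $0<m<L$ and $\eta<1/L$. The two thresholds in the last column are sharp.
The standard deviations $\sigma_m,\sigma_L$ are defined in
\eqref{eq:sigma}.}\label{tab:counts}
\medskip
\begin{tabular}{lcc}
\toprule
 & fresh couplings & all couplings\\
\midrule
last step $\bar X_T$ &
 at least $1+\bigl(\frac{1-\eta m}{1-\eta L}\bigr)^{T-1}$ &
 $1+\sigma_m/\sigma_L\ \ (\le1+\sqrt\kappa)$\\[3pt]
whole path, all horizons & no finite number & $1+\kappa$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
Antithetic coupling of Markov chains was developed
in~\cite{frigessi,craiu}. The closest work is~\cite{farell}, which uses a
fixed cross-chain correlation matrix. Off quadratics it bounds the variance
ratio of a last-step estimate by a multiple of $\rho^2dL/m^4$, where $\rho$ is
the Lipschitz constant of the Hessian. Its Hermite formula also shows the limit
of such designs: they never reduce the contribution of an even degree.
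N\"usken and Pavliotis~\cite{nusken} study state-dependent Markovian couplings
and name the non-Markovian case as a direction for further work. Array-RQMC
and sequential quasi-Monte Carlo~\cite{lecuyer,gerber,du} seek a better rate
as $K\to\infty$. Here the variance reaches zero at a finite $K$.

A law is \emph{$K$-completely mixable} if $K$ copies can be coupled to have a
constant sum~\cite{wang2011}. In this language, Theorem~\ref{thm:path} says
that the law of a whole Langevin path is completely mixable. That law is
generally neither symmetric nor log-concave. Most of the mixability literature
concerns the real line~\cite[Section~2.5]{wangsurvey}, with extensions to
elliptical laws~\cite{yin}. Scalar Gaussians can have a constant sum exactly
when their standard deviations are the sides of a polygon~\cite{wang2016}.
The same condition appears in~\cite{farell} for unequal chain weights, and it
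is our starting point. Our lower bounds use the norm inequality
of~\cite[Theorem~4]{wangsurvey}.

The proofs borrow several ideas. Coupling martingale increments one at a time
is a method of Eldan, Mikulincer and Zhai~\cite{emz}.
Song~\cite[Lemma~2.4]{song} uses it to write a Lipschitz image of a Gaussian
as an average of two Gaussians, and Proposition~\ref{prop:transfer} follows
that pattern. For rank-one matrices and $a=0$, Lemma~\ref{lem:polygon} is a
known covariance form of the vector Koml\'os bound~\cite{nikolov,harshaw}.
Comparing a nonlinear recursion with the linear one at the middle of its
sector is the idea behind the circle criterion in control~\cite{zames}.
Theorem~\ref{thm:nonconvex}, and no other result here, relies on the
three-Gaussians theorem of Hua, Song and Tudose~\cite{hst}.

\section{Gaussian polygons and path laws}\label{sec:polygon}

Take $K$ scalar Gaussians with standard deviations between $a$ and $b$. The
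hardest case for cancellation has one of size $b$ opposed by $K-1$ of size
$a$, which leaves $b-(K-1)a$ if that is positive. For vectors, the covariance
matrices need not commute, so we cannot work one coordinate at a time. The
worst case turns out to be the same.

\begin{lemma}[Matrix polygon]\label{lem:polygon}
Let $0\le a\le b$, and let $J_1,\ldots,J_K$ be $n\times N$ matrices with
$a^2I\preceq J_iJ_i^\top\preceq b^2I$. There are jointly Gaussian vectors
$g_1,\ldots,g_K$, each $N(0,I_N)$, such that
\[
 \Cov\Bigl(\sum_iJ_ig_i\Bigr)\preceq\bigl(b-(K-1)a\bigr)_+^2\,I_n .
\]
\end{lemma}
\emph{Proof sketch.} If no such vectors existed, convex separation would give
one quadratic form per index certifying this. The negative eigenspaces of
those forms must be linearly independent. Projecting obliquely onto them
builds a configuration that violates the certificate
(Appendix~\ref{app:polygon}).

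\begin{proposition}[From Jacobians to nonlinear maps]\label{prop:transfer}
Let $F:\R^N\to\R^n$ be Lipschitz, with Jacobian almost everywhere in a compact
convex set $\mathcal J$. Let $S\succeq0$. Suppose that for all
$J_1,\ldots,J_K\in\mathcal J$ there are jointly Gaussian $g_i\sim N(0,I_N)$
with $\Cov(\sum_iJ_ig_i)\preceq S$. Then there are $\xi^{(i)}\sim N(0,I_N)$
with
\[
 \sum_{i=1}^K\bigl(F(\xi^{(i)})-\E F(\xi^{(i)})\bigr)\cx N(0,S).
\]
In particular, if $a^2I\preceq JJ^\top\preceq b^2I$ for every
$J\in\mathcal J$, we may take $S=(b-(K-1)a)_+^2I$.
\end{proposition}
\emph{Proof sketch.} Build each $\xi^{(i)}$ as a sum of many small Gaussian
increments. In each round, average the Jacobian of $F$ over the increments
still to come. The average stays in $\mathcal J$ by convexity. Couple the
next increments using these $K$ matrices. Each $\xi^{(i)}$ is exactly standard
Gaussian, and the linearization error vanishes as the rounds are refined
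(Appendix~\ref{app:polygon}).

\medskip
For ULA we take $N=dT$. The rounds are then unrelated to the steps of the
sampler: each round adds a little noise to all $T$ steps together. This is how
the construction gives up freshness and keeps the path laws.

\section{Exact cancellation on nonquadratic targets}\label{sec:path}

Why not apply Proposition~\ref{prop:transfer} directly to the map from noise
to path? Even on a quadratic, a slowly varying input moves the path far more
than an alternating one, so $b/a$ would blow up as $\eta\to0$. We remove this
effect with a fixed linear change of variables, which does not alter whether
the ensemble mean is deterministic.

\begin{theorem}[A deterministic ensemble mean]\label{thm:path}
\leavevmode
\begin{itemize}
\item[(i)] Let $H$ be symmetric positive definite, $0<\eta\le1/\|H\|$ and
$0\le\delta<1$. Suppose
\begin{equation}\label{eq:sector}
 |\nabla U(x)-\nabla U(y)-H(x-y)|\le\delta\,|H(x-y)|
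 \qquad\text{for all }x,y .
\end{equation}
For all $d$, $T$ and $K$ there is a coupling under which every panel satisfies
\begin{equation}\label{eq:panel}
 \widehat\theta-\E\widehat\theta\cx N\bigl(0,\gamma^2M_\xi(H)\bigr),
 \qquad
 \gamma=\frac{\bigl(2-K(1-\delta)\bigr)_+}{K(1-\delta^2)} .
\end{equation}
\item[(ii)] Let $U\in\mathcal U(m,L)$ with $m>0$, and $0<\eta\le2/(m+L)$. If
$K\ge1+\kappa$, then for all $d$ and $T$ there is a coupling with
\[
 \bar X_t=\E X_t^{(1)}\qquad\text{for all }t\le T,\text{ almost surely.}
\]
\item[(iii)] Let $m,L,\eta$ be as in (ii), and let $K<1+\kappa$. Take $d=1$,
$X_0=0$ and
\begin{equation}\label{eq:hard}
 U_\star(x)=\tfrac m2x^2\ \ (x\ge0),\qquad U_\star(x)=\tfrac L2x^2\ \ (x<0).
\end{equation}
For all large $T$, no coupling makes $T^{-1}\sum_{t=1}^T\bar X_t$
deterministic.
\end{itemize}
\end{theorem}
\emph{Proof sketch.} Given a path, let $\zeta$ be the noise history that would
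have produced it on the quadratic with Hessian $H$. The path is an affine
function of $\zeta$. Condition~\eqref{eq:sector} confines the Jacobian of
$\xi\mapsto\zeta$ to a ball of matrices with singular values between
$1/(1+\delta)$ and $1/(1-\delta)$, whatever the horizon. A ball is convex, so
Proposition~\ref{prop:transfer} gives (i). The choice $H=\frac12(m+L)I$ gives
(ii). Under $U_\star$, the upper tail of a long time average is $\kappa$ times
as wide as the lower tail. Fewer than $\kappa$ other chains cannot offset one
chain's excursion to the right (Appendices~\ref{app:path}
and~\ref{app:minimax}).

\medskip
For a positive definite quadratic we can take $\delta=0$, and any $K\ge2$
gives the cancellation of~\cite{farell}. A third chain preserves it for all
$\delta\le1/3$, however badly $H$ is conditioned.

\begin{corollary}[Infinite runs and stationarity]\label{cor:stationary}
Theorem~\ref{thm:path}(ii) also holds for $T=\infty$, for chains started from
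the invariant law of ULA, and for the diffusion
$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t$. In particular, $K\ge1+\kappa$
stationary Langevin diffusions can be coupled so that their average equals the
mean of $\pi\propto e^{-U}$ at all times.
\end{corollary}

Centering pays for its linear cancellation with extra variance in quadratic
observables~\cite{farell}. With chains to spare, we can keep the linear
cancellation and also improve the rate for nonlinear observables chosen in
advance.

\begin{corollary}[Nonlinear observables]\label{cor:features}
In the setting of Theorem~\ref{thm:path}(ii), let $\Psi:\R^{dT}\to\R^p$ be an
$\ell$-Lipschitz function of the noise history. There is a coupling whose
ensemble mean is deterministic and for which
\[
 \scale\Bigl(\frac1K\sum_i\Psi(\xi^{(i)})\Bigr)
 \le\frac{2\lceil1+\kappa\rceil\,\ell}{K}.
\]
\end{corollary}
The number $p$ of observables does not enter. For example, apply a
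$1$-Lipschitz function to each coordinate of $X_T$. For $\eta\le1/L$ this has
$\ell^2\le2/m$, so all $d$ averages have variance at most
$8\lceil1+\kappa\rceil^2/(mK^2)$.

\section{The exact minimax scale for one estimate}\label{sec:minimax}

Often we keep only the last step, or the average over the second half of the
run. Cancelling one such vector should be easier than cancelling the whole
path. Let $\widehat\theta_w=\sum_{t=1}^Tw_t\bar X_t\in\R^d$ and define
\begin{equation}\label{eq:sigma}
 G_s(\lambda)=\sum_{t=s+1}^Tw_t(1-\eta\lambda)^{t-1-s},\qquad
 \sigma_\lambda^2=2\eta\sum_{s=0}^{T-1}G_s(\lambda)^2 .
\end{equation}
Thus $\sigma_\lambda$ is the standard deviation of the estimate from one chain
on the potential $\lambda x^2/2$. We call nonnegative weights
\emph{log-concave} if their support is an interval ending at $T$ and
$w_t^2\ge w_{t-1}w_{t+1}$. Both opening examples qualify, as do geometric
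weights.

\begin{theorem}[Minimax scale]\label{thm:minimax}
Let $0\le m\le L$ and $0<\eta<1/L$, and let $w$ be log-concave. For all $d$,
$T$ and $K$,
\begin{equation}\label{eq:minimax}
 \sup_{U\in\mathcal U(m,L)}\ \inf_{\text{couplings}}\
 \scale(\widehat\theta_w)
 =\frac{\bigl(\sigma_m-(K-1)\sigma_L\bigr)_+}{K}.
\end{equation}
Hence the estimate can be made deterministic on every target in the class if
and only if $K\ge1+\sigma_m/\sigma_L$.
\end{theorem}
\emph{Proof sketch.} One chain's estimate is $\sigma_m$-Lipschitz in its
noise. The difficulty is a lower bound on the Jacobian that survives
averaging, since an average of invertible matrices can be singular. We perturb
the noise with the time profile $G_s(L)$ in a direction $v$, and show that the
estimate moves along $v$ at least as far as it would on the steepest
quadratic. This is a convex constraint on the Jacobian. The potential
$U_\star$ gives the matching lower bound (Appendix~\ref{app:minimax}).

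\medskip
For the last step and $m>0$, summing the geometric series gives
$\sigma_m^2/\sigma_L^2\le\kappa(2-\eta L)/(2-\eta m)\le\kappa$. Eight chains
can therefore remove all of its variance up to $\kappa=49$. The theorem allows
$m=0$, so it covers logistic regression with an unpenalized intercept.

Could a coupling that is drawn step by step do as well? It would have to
cancel the expected effect of the first draws immediately. Those effects can
decay at different rates in different chains.

\begin{proposition}[The cost of fresh noise]\label{prop:fresh}
Let $0\le m<L$ and $0<\eta<1/L$, and run ULA on $U_\star$ from zero. If a
fresh coupling makes $\bar X_T$ deterministic, then
\[
 K\ge1+\Bigl(\frac{1-\eta m}{1-\eta L}\Bigr)^{T-1}.
\]
\end{proposition}
The proof is in Appendix~\ref{app:minimax}.

\section{Nonconvex targets}\label{sec:nonconvex}

Near a barrier, a small change of noise can send a chain to another mode. The
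Jacobian then grows with the length of the run. Exact cancellation is still
possible, with a chain count that depends on the horizon but not on the
dimension.

\begin{proposition}[Any smooth potential]\label{prop:smooth}
If $\nabla U$ is $L$-Lipschitz and $K\ge1+2e^{3L\eta T}$, there is a coupling
under which $\bar X_1,\ldots,\bar X_T$ are deterministic.
\end{proposition}

For long runs we would rather use the fact that the chain forgets its start.
Let $P$ be the ULA kernel and $W_1$ the Wasserstein distance. Say that the
chain has \emph{relaxation time} at most $\tau$ if
\begin{equation}\label{eq:relax}
 W_1\bigl(P^t(x,\cdot),P^t(y,\cdot)\bigr)\le\ell_t|x-y|
 \quad\text{for all }x,y,\qquad \eta\sum_{t=0}^{T-1}\ell_t\le\tau .
\end{equation}
For $U\in\mathcal U(m,L)$ and $\eta\le1/L$ we can take $\tau=1/m$, so $L\tau$
extends the condition number. Bounds of this form, uniform in $T$, are also
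known at small step sizes for potentials that are strongly convex only outside
a ball~\cite{eberle}. Such targets can have several modes.

\begin{theorem}[Exponentially small variance]\label{thm:nonconvex}
There is a universal constant $C$ with the following property. Let $\nabla U$
be $L$-Lipschitz, let $0<\eta\le1/L$, and assume \eqref{eq:relax}. Put
$K_0=C(1+L\tau)^2$. For every $K\ge K_0$ there is a coupling under which
every panel satisfies
\[
 \Cov(\widehat\theta)\preceq e^{-K/K_0}\,M_\xi(LI).
\]
\end{theorem}
\emph{Proof sketch.} Take two independent ensembles whose averages fluctuate
at scale $\rho$. Write each average as a sum of three Gaussians, and subtract
these from the members of the \emph{other} ensemble. The total now cancels,
and each member has been perturbed by an independent Gaussian of size
$O(\rho)$. Restoring the correct laws moves each member by only $O(\rho^2)$.
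Doubling the number of chains therefore squares the error
(Appendix~\ref{app:nonconvex}).

\section{Limitations and conclusion}\label{sec:limitations}

Our couplings depend on the target, and we do not claim that they save
computation. An exact one evaluates $\E X_t$ without error, so producing it is
at least as hard as computing that expectation. The construction in
Appendix~\ref{app:polygon} can be stopped at $R$ rounds, with exact path laws
and a linearization error of variance $O(1/R)$. Each round still needs averaged
Jacobians and a semidefinite program over whole histories. We report no
experiments.

The sharpness statements are worst-case. A symmetric target started at its
center needs only two chains. Below the threshold, \eqref{eq:minimax}
determines the Gaussian scale, which bounds the least standard deviation from
above but need not equal it. For nonconvex targets with bounded relaxation
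time, we do not know whether a fixed $K$ gives exact cancellation at every
horizon. We have not treated Metropolis correction, and no coupling changes
the bias of ULA.

Within these limits, preserving each chain's law forces no Monte Carlo
variance in linear estimates once $K\ge1+\kappa$. Below that count, the
obstruction is an imbalance between two tails that is already present in one
dimension. The practical question left open is how much of the compensation in
\eqref{eq:compensate} can be had at the cost of the sampler itself.

\appendix

\section{Polygon and transfer proofs}\label{app:polygon}

\begin{proof}[Proof of Lemma~\ref{lem:polygon}]
Increasing $b$ if necessary, assume $s=b-(K-1)a\ge0$. Put
$\Sigma_i=J_iJ_i^\top$. It is enough to find centered, jointly Gaussian $Y_i$
with $\Cov Y_i=\Sigma_i$ and $\Cov(\sum_iY_i)\preceq s^2I$. Indeed, let
$J_i^+$ be the pseudoinverse and let $Z_i$ be further independent standard
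Gaussians. Then $g_i=J_i^+Y_i+(I-J_i^+J_i)Z_i$ is standard and $J_ig_i=Y_i$.

Consider all tuples
\[
 \Bigl(\Cov Y_1,\ldots,\Cov Y_K,\ \Cov\bigl(\textstyle\sum_iY_i\bigr)+V\Bigr),
 \qquad V\succeq0,
\]
as the joint covariance ranges over the positive semidefinite matrices. They
form a convex cone. It is closed, because a bound on the diagonal blocks
bounds the joint covariance. Suppose that
$(\Sigma_1,\ldots,\Sigma_K,s^2I)$ lies outside it. Separation gives symmetric
matrices $Q_1,\ldots,Q_K$ and $Q_0\succeq0$ such that
\begin{gather}
 \sum_iy_i^\top Q_iy_i
 +\Bigl(\sum_iy_i\Bigr)^{\!\top}Q_0\Bigl(\sum_iy_i\Bigr)\ge0
 \quad\text{for all }y_1,\ldots,y_K\in\R^n,\label{eq:dual1}\\
 \sum_i\tr(Q_i\Sigma_i)+s^2\tr Q_0<0 .\label{eq:dual2}
\end{gather}

Let $\mathcal N_i$ be the span of the eigenvectors of $Q_i$ with negative
eigenvalues. If vectors $y_i\in\mathcal N_i$ sum to zero, \eqref{eq:dual1}
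forces all of them to vanish. The sum $\mathcal N=\sum_i\mathcal N_i$ is
therefore direct. Let $\Pi$ be the orthogonal projection onto $\mathcal N$,
and let $\Pi_ix$ be the $\mathcal N_i$-component of $\Pi x$ in this direct
sum. Define
\[
 D_i=(a+b)\Pi_i-a\Pi,\qquad\text{so that}\qquad\sum_iD_i=s\Pi .
\]
Put $y_i=D_iZ$ in \eqref{eq:dual1}, with $Z$ standard Gaussian, and take
expectations. Since $\tr(Q_0\Pi)\le\tr Q_0$,
\begin{equation}\label{eq:dual3}
 \sum_i\tr(Q_iD_iD_i^\top)+s^2\tr Q_0\ge0 .
\end{equation}
For a unit vector $v\in\mathcal N_i$ we have $D_iv=bv$, and hence
$|D_i^\top v|^2\ge(v^\top D_iv)^2=b^2\ge v^\top\Sigma_iv$. For a unit vector
$v\perp\mathcal N_i$ we have $\Pi_i^\top v=0$, and hence
$|D_i^\top v|^2\le a^2\le v^\top\Sigma_iv$. Summing over an orthonormal
eigenbasis of $Q_i$ gives $\tr(Q_iD_iD_i^\top)\le\tr(Q_i\Sigma_i)$. Thus
\eqref{eq:dual3} contradicts \eqref{eq:dual2}.
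\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Let $Z\sim N(0,I_N)$. For $0\le s<1$ put
$A_s(x)=\E\nabla F(x+\sqrt{1-s}\,Z)$. This matrix lies in $\mathcal J$.

\emph{Step 1 (construction).} Fix a number of rounds $R$ and set
$B_0^{(i)}=0$. In round $k=0,\ldots,R-1$, let $J_k^{(i)}=A_{k/R}(B_k^{(i)})$.
Given all earlier rounds, draw jointly Gaussian standard vectors $g_k^{(i)}$
such that $\sum_iJ_k^{(i)}g_k^{(i)}$ has conditional covariance
$S_k\preceq S$. The feasible joint covariances form a nonempty compact set,
with closed graph in the matrices $J_k^{(i)}$, so the choice can be made
measurably. Set
\[
 B_{k+1}^{(i)}=B_k^{(i)}+R^{-1/2}g_k^{(i)} .
\]
For fixed $i$ the vectors $g_k^{(i)}$ are independent and standard. In
particular $B_R^{(i)}\sim N(0,I_N)$.

\emph{Step 2 (the linearized sum).} Let
$Y_R=R^{-1/2}\sum_k\sum_iJ_k^{(i)}g_k^{(i)}$. With standard Gaussians $Z_k$
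independent of each other and of the construction, let
$Y_R'=R^{-1/2}\sum_k(S-S_k)^{1/2}Z_k$. Each round contributes a conditionally
$N(0,S/R)$ increment to $Y_R+Y_R'$, so this sum is $N(0,S)$. Also
$\E[Y_R'\mid Y_R]=0$. Jensen's inequality gives $Y_R\cx N(0,S)$.

\emph{Step 3 (the error).} Put
\[
 e^{(i)}=F(B_R^{(i)})-\E F(Z)-R^{-1/2}\sum_kJ_k^{(i)}g_k^{(i)} .
\]
This is a function of the walk $B^{(i)}$ alone. To find its law we may replace
the walk by a Brownian motion $W$ at times $k/R$. It\^o's formula gives
$F(W_1)-\E F(Z)=\int_0^1A_s(W_s)\,dW_s$, and
$A_s(W_s)=\E[\nabla F(W_1)\mid W_s]$ is a martingale. For a unit vector $v$,
the function $\varphi(s)=\E|A_s(W_s)^\top v|^2$ is therefore nondecreasing
and at most $\operatorname{Lip}(F)^2$. By the It\^o isometry and the
orthogonality of martingale increments,
\[
 \E\langle v,e^{(i)}\rangle^2
 =\sum_{k=0}^{R-1}\int_{k/R}^{(k+1)/R}\bigl(\varphi(s)-\varphi(k/R)\bigr)\,ds
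 \le\frac{\operatorname{Lip}(F)^2}{R}.
\]

\emph{Step 4 (the limit).} The joint laws of $(B_R^{(i)})_{i\le K}$ have fixed
marginals and so are tight. Let $(\xi^{(i)})_{i\le K}$ be a subsequential
limit. By Step~3, $Y_R$ converges in law along this subsequence to
$Y=\sum_i(F(\xi^{(i)})-\E F(Z))$. For nonnegative convex $f$ we have
$\E f(Y)\le\liminf\E f(Y_R)$, and Step~2 applies. A general convex $f$ differs
from a nonnegative one by an affine function, and $Y$ is centered. Hence
$Y\cx N(0,S)$. The last assertion follows from Lemma~\ref{lem:polygon}.
\end{proof}

\section{Cancellation of the whole path}\label{app:path}

We use one elementary implication. For $0\le\delta<1$, completing the square
shows that
\begin{equation}\label{eq:ball}
 |x-z|\le\delta|z|\quad\Longrightarrow\quad
 \Bigl|z-\frac{x}{1-\delta^2}\Bigr|\le\frac{\delta}{1-\delta^2}\,|x| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:path}(i) and (ii)]
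Put $A=I-\eta H$. For one chain define
\begin{equation}\label{eq:whiten}
 \zeta_t=\frac{X_{t+1}-AX_t}{\sqrt{2\eta}}
 =\xi_t+\sqrt{\eta/2}\,\bigl(HX_t-\nabla U(X_t)\bigr),\qquad0\le t<T .
\end{equation}
The map $F:\xi\mapsto\zeta$ acts on $\R^{dT}$, and
\begin{equation}\label{eq:unroll}
 X_t=A^tX_0+\sqrt{2\eta}\sum_{s<t}A^{t-1-s}\zeta_s .
\end{equation}
Let $\Delta$ denote the difference between the quantities produced by two
noise histories. Along an eigenvector of $H$ with eigenvalue $h$, the sequence
$H\Delta X_t$ is $\sqrt{2\eta}$ times a delayed convolution of $\Delta\zeta$
with the kernel $h(1-\eta h)^j$, $j\ge0$. The kernel is nonnegative and sums
to $1/\eta$. Young's inequality in each eigendirection gives
\begin{equation}\label{eq:young}
 \sum_t|H\Delta X_t|^2\le\frac2\eta\,|\Delta\zeta|^2 .
\end{equation}
Combining \eqref{eq:sector}, \eqref{eq:whiten} and \eqref{eq:young} yields
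$|\Delta\xi-\Delta\zeta|\le\delta|\Delta\zeta|$. By \eqref{eq:ball}, $F$ is
Lipschitz and its Jacobian lies almost everywhere in
\[
 \mathcal J_\delta=\Bigl\{J:\ \Bigl\|J-\frac{I}{1-\delta^2}\Bigr\|
 \le\frac{\delta}{1-\delta^2}\Bigr\}.
\]
This set is compact and convex. Its members have singular values between
$a=1/(1+\delta)$ and $b=1/(1-\delta)$. Since $(b-(K-1)a)_+=K\gamma$,
Proposition~\ref{prop:transfer} gives a coupling with
$\bar\zeta-\E\bar\zeta\cx N(0,\gamma^2I)$.

By \eqref{eq:unroll}, a panel equals a constant plus $\Lambda\bar\zeta$ for
some matrix $\Lambda$. For one chain on the quadratic $\frac12x^\top Hx$ we
have $\zeta=\xi$, so $\Lambda\Lambda^\top=M_\xi(H)$. Linear maps preserve
convex order, which proves \eqref{eq:panel}.

For $U\in\mathcal U(m,L)$, the map $x\mapsto\nabla U(x)-\frac12(m+L)x$ is
$\frac12(L-m)$-Lipschitz. Thus \eqref{eq:sector} holds with $H=\frac12(m+L)I$
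and $\delta=(\kappa-1)/(\kappa+1)$. Then $2/(1-\delta)=1+\kappa$, so
$\gamma=0$ whenever $K\ge1+\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stationary}]
Consider a sequence of couplings whose one-chain path laws converge weakly,
with the mean at each time converging to that of the limit. Suppose that, for
each $t$, the ensemble mean at time $t$ is eventually deterministic. The
couplings are tight, and evaluation of the ensemble mean at time $t$ is
continuous. Any subsequential limit therefore couples the limiting path law
with a deterministic ensemble mean.

For $T=\infty$, apply this to the finite-horizon couplings, continued with
independent noise. For stationary chains, apply it to the shifts
$(X_{j+t})_{t\ge0}$ as $j\to\infty$. These converge, with their means, because
the gradient step is a strict contraction. For the diffusion, apply it to
linearly interpolated ULA paths as $\eta\to0$. The drift is Lipschitz, so the
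Euler scheme converges in $L^2$ uniformly on bounded intervals. A final shift
in time gives stationary diffusions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:features}]
Let $k=\lceil1+\kappa\rceil$. Split the chains into groups of sizes between
$k$ and $2k$. The Jacobian of $(F,\Psi)$ lies almost everywhere in the compact
convex set $\mathcal J_\delta\times\{B:\|B\|\le\ell\}$. Fix elements
$(J_i,B_i)$ of this set.

In group $j$, Lemma~\ref{lem:polygon} gives jointly Gaussian standard vectors
with $\sum_iJ_ig_i=0$. Write them as $g_i=O_iV_j$, where $V_j$ is standard
Gaussian in $\R^{2kdT}$. Then $O_iO_i^\top=I$, and the sums over the group
satisfy $\sum_iJ_iO_i=0$ and $\|\sum_iB_iO_i\|\le2k\ell$. Now couple the
vectors $V_j$ by Lemma~\ref{lem:polygon} with $a=0$ and $b=2k\ell$. Over all
chains, $\sum_iJ_ig_i=0$ and $\Cov(\sum_iB_ig_i)\preceq(2k\ell)^2I$. Apply
Proposition~\ref{prop:transfer} with $S=\operatorname{diag}(0,(2k\ell)^2I)$.
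\end{proof}

\section{Minimax and lower-bound proofs}\label{app:minimax}

Write $S_w(\xi)=\sum_tw_tX_t$ for the estimate from one chain.

\begin{lemma}[The steepest quadratic responds least]\label{lem:response}
Under the assumptions of Theorem~\ref{thm:minimax}, let $U\in\mathcal U(m,L)$
and $u_s=G_s(L)$. Define the isometry $E:\R^d\to\R^{dT}$ by
$(Ev)_s=u_sv/|u|$. For all $\xi$ and $v$,
\[
 \langle S_w(\xi+Ev)-S_w(\xi),v\rangle\ge\sigma_L|v|^2 .
\]
\end{lemma}

\begin{proof}
Put $q=1-\eta L\in(0,1)$ and $h_t=\sum_{s<t}q^{t-1-s}u_s$. Since $w_T>0$, all
of $u_0,\ldots,u_{T-1}$ are positive.

\emph{Step 1 (a monotone multiplier).} We claim that $\mu_t=u_t/h_t$ is
nonincreasing for $1\le t<T$. We have $u_{t-1}/u_t=q+w_t/u_t$. The last term
is zero before the support of $w$. On the support its reciprocal is
$\sum_{j\ge1}q^{j-1}w_{t+j}/w_t$, where $w$ is extended by zero. This is
nonincreasing in $t$ by log-concavity. Hence $u_{t-1}/u_t$ is nondecreasing,
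and so is $u_{t-j}/u_t$ for each $j$. The claim follows from
$1/\mu_t=\sum_{j=1}^tq^{j-1}u_{t-j}/u_t$.

\emph{Step 2 (the perturbed path).} Add $u_sv/\sqrt{2\eta}$ to each $\xi_s$,
and let $y_t$ be the change in $X_t$. Since $\sigma_L=\sqrt{2\eta}\,|u|$, it
suffices after rescaling $v$ to show that
$\sum_tw_t\langle y_t,v\rangle\ge|u|^2|v|^2$. We have $y_0=0$ and
\[
 y_{t+1}=qy_t+u_tv+z_t,\qquad
 z_t=\eta\bigl(Ly_t-\nabla U(X_t+y_t)+\nabla U(X_t)\bigr).
\]
In particular $z_0=0$. Unrolling gives
\[
 y_t=h_tv+\sum_{s<t}q^{t-1-s}z_s,\qquad
 \sum_tw_t\langle y_t,v\rangle
 =|u|^2|v|^2+\sum_{t=1}^{T-1}u_t\langle z_t,v\rangle .
\]

\emph{Step 3 (the correction is nonnegative).} The function
$\eta(L|x|^2/2-U(x))$ is convex with $(1-q)$-Lipschitz gradient, and $z_t$ is
an increment of that gradient. Cocoercivity gives
$|z_t|^2\le(1-q)\langle z_t,y_t\rangle$. With $p_{ts}=(1-q)q^{t-1-s}$, this
reads
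\[
 (1-q)h_t\langle z_t,v\rangle
 \ge|z_t|^2-\sum_{1\le s<t}p_{ts}\langle z_t,z_s\rangle .
\]
Multiply by $\mu_t$ and sum over $1\le t<T$. By Step~1,
$\mu_t\langle z_t,z_s\rangle\le\frac12(\mu_t|z_t|^2+\mu_s|z_s|^2)$ for $s<t$.
Every row sum and column sum of $(p_{ts})_{s<t}$ is at most one. Therefore
\[
 (1-q)\sum_tu_t\langle z_t,v\rangle
 \ge\sum_t\mu_t|z_t|^2
 -\frac12\sum_{s<t}p_{ts}\bigl(\mu_t|z_t|^2+\mu_s|z_s|^2\bigr)\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}[Unequal tails]\label{lem:tails}
Let $\sigma,\sigma'\ge0$. Suppose $Y_1,\ldots,Y_K$ are integrable real random
variables with $Y_1\ge\sigma Z_1$ and $Y_i\ge\sigma'Z_i$ for $i\ge2$, where
each $Z_i$ is standard Gaussian. Whatever their joint law,
$\scale(\sum_iY_i)\ge\sigma-(K-1)\sigma'$.
\end{lemma}

\begin{proof}
Let $Y=\sum_iY_i$, and suppose $Y-\E Y\cx N(0,s^2)$. Pointwise,
\[
 \sigma(Z_1)_+\le|\E Y|+(Y-\E Y)_++\sigma'\sum_{i\ge2}(-Z_i)_+ .
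\]
Let $c_p$ be the $L^p$ norm of $(Z_1)_+$. The function $y_+^p$ is convex for
$p\ge1$, so taking norms gives
$\sigma c_p\le|\E Y|+sc_p+(K-1)\sigma'c_p$. Divide by $c_p$ and let
$p\to\infty$.
\end{proof}

For the lower bounds, note that $U_\star'(x)=\min(mx,Lx)$. For each
$\lambda\in\{m,L\}$, a chain on $U_\star$ therefore satisfies
$X_{t+1}=(1-\eta\lambda)X_t+\sqrt{2\eta}\,\xi_t+r_t$ with $r_t\ge0$. If
$X_0=0$ and all $G_s(\lambda)$ are nonnegative, unrolling gives
\begin{equation}\label{eq:dominate}
 S_w(\xi)\ge\sqrt{2\eta}\sum_sG_s(\lambda)\,\xi_s,
 \qquad\lambda\in\{m,L\}.
\end{equation}
The right side has law $N(0,\sigma_\lambda^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The gradient step is $(1-\eta m)$-Lipschitz. Hence
$|\Delta S_w|\le\sqrt{2\eta}\sum_sG_s(m)|\Delta\xi_s|\le\sigma_m|\Delta\xi|$.
By Lemma~\ref{lem:response}, the Jacobian of $S_w$ lies almost everywhere in
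the compact convex set
\[
 \bigl\{J:\ \|J\|\le\sigma_m,\ \
 \langle JEv,v\rangle\ge\sigma_L|v|^2\text{ for all }v\bigr\}.
\]
Its members satisfy
$|J^\top v|\,|v|\ge\langle J^\top v,Ev\rangle\ge\sigma_L|v|^2$, and so
$\sigma_L^2I\preceq JJ^\top\preceq\sigma_m^2I$.
Proposition~\ref{prop:transfer} gives the upper bound in \eqref{eq:minimax}.

For the lower bound, translate the start to zero, take
$U(x)=\sum_jU_\star(x_j)$, and project onto the first coordinate. Use
\eqref{eq:dominate} with $\lambda=m$ for the first chain and $\lambda=L$ for
the others. Lemma~\ref{lem:tails} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}(iii)]
Take $w_t=1$. For $\lambda\in\{m,L\}$ we have $|1-\eta\lambda|<1$, so
$G_s(\lambda)=(1-(1-\eta\lambda)^{T-s})/(\eta\lambda)$ is positive and
\eqref{eq:dominate} applies. Moreover
$\sigma_\lambda^2/T\to2/(\eta\lambda^2)$, and thus
$\sigma_m/\sigma_L\to\kappa>K-1$. For large $T$, Lemma~\ref{lem:tails} gives a
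positive scale under every coupling.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fresh}]
Let $Y_i$ be the conditional expectation of $X_T^{(i)}$ given the first draws
of all chains. If $\bar X_T$ is deterministic, so is $\sum_iY_i$. Under a
fresh coupling all later draws have conditional mean zero. Conditioning
\eqref{eq:dominate} for the last-step weights gives
$Y_i\ge\sqrt{2\eta}\,(1-\eta\lambda)^{T-1}\xi_0^{(i)}$ for both values of
$\lambda$. By Lemma~\ref{lem:tails},
$(1-\eta m)^{T-1}\le(K-1)(1-\eta L)^{T-1}$.
\end{proof}

\section{Proofs without convexity}\label{app:nonconvex}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Define $\zeta$ by \eqref{eq:whiten} with $H=0$. Then
$|\Delta\xi_t-\Delta\zeta_t|\le\eta L\sum_{s<t}|\Delta\zeta_s|$. Let
$r=1/(1+3\eta L)$, and let $D$ multiply the block at time $t$ by $r^t$. Since
$\eta L\sum_{j\ge1}r^j=1/3$, Young's inequality gives
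$|D\Delta\xi-D\Delta\zeta|\le\frac13|D\Delta\zeta|$. By \eqref{eq:ball}, the
Jacobian of $\xi\mapsto D\zeta$ lies almost everywhere in the compact convex
set $\{JD:J\in\mathcal J_{1/3}\}$. These matrices have singular values between
$\frac34r^T$ and $\frac32$. Since $K-1\ge2r^{-T}$,
Proposition~\ref{prop:transfer} makes $\bar\zeta$ deterministic, and
\eqref{eq:unroll} finishes the proof.
\end{proof}

Call $Y$ \emph{$\rho$-subgaussian} if
$\E e^{\langle v,Y\rangle}\le e^{\rho^2|v|^2/2}$ for all $v$. Such a vector is
centered and has covariance at most $\rho^2I$. By Jensen's inequality, an
average of $\rho$-subgaussian vectors is $\rho$-subgaussian under any joint
law. We use two external results.

\begin{itemize}
\item \emph{Three Gaussians}~\cite[Corollary~1.2]{hst}. There is a universal
$c_0\ge1$ such that every $\rho$-subgaussian vector, in any dimension, has the
law of $c_0\rho(Z_1+Z_2+Z_3)$ for some coupling of three standard Gaussian
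vectors.
\item \emph{Superposition}~\cite[Theorem~8.2.1]{ags}. Suppose a weakly
continuous family of probability measures $(p_s)_{0\le s\le s_1}$ solves
$\partial_sp_s+\operatorname{div}(p_sV_s)=0$, with
$\int_0^{s_1}\int|V_s|^2\,dp_s\,ds<\infty$. Then there is a random absolutely
continuous curve with $Y_s\sim p_s$ for all $s$ and $\dot Y_s=V_s(Y_s)$ for
almost every $s$.
\end{itemize}

For the rest of this section, assume the hypotheses of
Theorem~\ref{thm:nonconvex}. Define $\zeta$ by \eqref{eq:whiten} with $H=LI$,
and put $g(x)=Lx-\nabla U(x)$. The map $g$ is $2L$-Lipschitz.

\begin{lemma}[Concentration of one path]\label{lem:concentration}
The vector $\zeta-\E\zeta$ is $(1+2L\tau)$-subgaussian.
\end{lemma}

\begin{proof}
Reveal $\xi_0,\xi_1,\ldots$ in order. Given the earlier draws, the conditional
expectation of $\langle v,\zeta\rangle$ depends on $\xi_s$ through
\[
 \langle v_s,\xi_s\rangle
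 +\sqrt{\eta/2}\sum_{t>s}\bigl(P^{t-1-s}\langle v_t,g\rangle\bigr)(X_{s+1}).
\]
By \eqref{eq:relax}, this function of $\xi_s$ has Lipschitz constant at most
$c_s=|v_s|+2\eta L\sum_{t>s}\ell_{t-1-s}|v_t|$. Gaussian concentration bounds
the conditional exponential moment of the martingale increment by
$e^{c_s^2/2}$. Young's inequality gives
$\sum_sc_s^2\le(1+2L\tau)^2|v|^2$.
\end{proof}

\begin{lemma}[Undoing an independent perturbation]\label{lem:undo}
Let $Z\sim N(0,I_{dT})$ be independent of $\zeta$. For every $\epsilon>0$,
there is a coupling of $\zeta+\epsilon Z$ with a copy of $\zeta$ under which
their difference is $\frac32\epsilon^2$-subgaussian.
\end{lemma}

\begin{proof}
The noise is recovered from $\zeta$ by the map
$\Phi(\zeta)_t=\zeta_t-\sqrt{\eta/2}\,g(X_t)$, where $X_t$ depends only on
$\zeta_0,\ldots,\zeta_{t-1}$. This triangular map preserves Lebesgue measure,
so $\zeta$ has density $p\propto e^{-|\Phi|^2/2}$. By \eqref{eq:young}, the
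map $\Phi-\mathrm{id}$ is $2$-Lipschitz, and so $\Phi$ is $3$-Lipschitz.

Fix $v$ and let $k=\nabla\Phi(\zeta)v$. Then
$\langle v,\nabla\log p(\zeta)\rangle=-\sum_t\langle k_t,\xi_t\rangle$. Each
$k_t$ is determined by the draws before time $t$, and $|k|\le3|v|$. The
exponential martingale identity
$\E\exp(-\sum_t\langle k_t,\xi_t\rangle-|k|^2/2)=1$ shows that
$\nabla\log p(\zeta)$ is $3$-subgaussian.

Let $p_s$ be the density of $\zeta+\sqrt sZ$. Since $p$ is locally Lipschitz
with integrable gradient,
\[
 \nabla\log p_s(\zeta+\sqrt sZ)
 =\E\bigl[\nabla\log p(\zeta)\mid\zeta+\sqrt sZ\bigr],
\]
which is again $3$-subgaussian. The heat equation for $p_s$ is the continuity
equation with $V_s=-\frac12\nabla\log p_s$. Take the curve given by
superposition on $[0,\epsilon^2]$. Its endpoints have the required laws. Their
difference is $\epsilon^2$ times the average over $s$ of the
$\frac32$-subgaussian vectors $V_s(Y_s)$.
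\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Put $c_1=54c_0^2$, $k_0=\lceil(ec_1(1+2L\tau))^2\rceil$ and
$\rho_j=c_1^{-1}e^{-2^j}$. We prove by induction on $j\ge0$ that any
$K\ge2^jk_0$ copies of $\zeta-\E\zeta$ can be coupled to have a
$\rho_j$-subgaussian average. For $j=0$, independent copies suffice by
Lemma~\ref{lem:concentration}.

Let $K\ge2^{j+1}k_0$. Form two independent groups of sizes
$k=\lfloor K/2\rfloor$ and $k'=\lceil K/2\rceil$, each coupled to have a
$\rho_j$-subgaussian average. After enlarging its probability space, write the
sum of the first group as $kc_0\rho_j(Z_1+Z_2+Z_3)$, with the $Z_\nu$ standard
Gaussian and jointly independent of the second group. Divide the second group
into three parts of sizes $n_\nu\ge\lfloor k'/3\rfloor$. Subtract
$kc_0\rho_jZ_\nu/n_\nu$ from each member of part $\nu$. Do the same with the
groups exchanged, using the original sum of the second group.

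The $K$ modified vectors sum to zero. Each is a copy of $\zeta-\E\zeta$ plus
an independent isotropic Gaussian. Both group sizes are at least three and
differ by at most one, so the standard deviation of that Gaussian is at most
$6c_0\rho_j$. Given each modified vector, draw an exact copy of
$\zeta-\E\zeta$ from the coupling of Lemma~\ref{lem:undo}. The average of the
new copies equals the average of the displacements. It is therefore
subgaussian with parameter
\[
 \tfrac32(6c_0\rho_j)^2=c_1\rho_j^2=\rho_{j+1},
\]
which completes the induction.

Given $K\ge k_0$, take the largest $j$ with $2^jk_0\le K$. Then
$\Cov(\bar\zeta)\preceq\rho_j^2I\preceq e^{-K/k_0}I$. Each $\zeta^{(i)}$ has
the correct law, so the paths defined by \eqref{eq:unroll} have the ULA law.
As in Appendix~\ref{app:path}, every panel has covariance at most
$e^{-K/k_0}M_\xi(LI)$. Finally, $k_0\le C(1+L\tau)^2$ for a universal $C$.
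\end{proof}

\end{document}
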